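\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\B{{\mathbb{B}}}
\def\U{{\mathcal{U}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Exact conditions of Pareto optimality]{Exact multiplier conditions of Pareto optimality for linear-quadratic control in Hilbert spaces: three objectives but not four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when Pareto optimality in nonconcave linear-quadratic control problems on separable Hilbert spaces can be characterized by the existence of multipliers. The multipliers may lie in any Polish space and be subject to any Borel relation. For square-integrable controls without pointwise constraints, such a characterization exists for all Borel families of problems if and only if the objectives and the quadratic terminal constraints number at most three in total. In that case we give an explicit necessary and sufficient condition, without concavity or constraint qualification. With four objectives there is none, even for one autonomous free-endpoint problem in which only the initial state varies, the running payoff is $-\|u\|^2$ and the controls are piecewise continuous. Along a segment of initial states, the set where a prescribed control is Pareto optimal can be any coanalytic set, up to countably many points. The same obstruction occurs with two objectives when the controls are confined to a ball of a Hilbert space, and with four objectives in dimension two when the controls are square-integrable and their time-dependent weights may have either sign.
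\end{abstract}
\maketitle

\noindent
{\bf Mathematical Subject Classification 2020}: 49K27, 49N10, 90C29, 91A12, 03E15.

\section{Introduction}
This paper asks whether the gap between the necessary conditions and the sufficient conditions of Pareto optimality can be closed for infinite-dimensional control problems. We show that it cannot, already for linear-quadratic problems, and we find the number of objectives at which this begins.

In Banach spaces, Hayek and Yilmaz \cite{HY}, building on Blot and Yilmaz \cite{BY}, prove that every Pareto optimal process satisfies a Pontryagin principle. In the other direction they assume concavity. They then obtain weak Pareto optimality when one of the weights of the objectives is positive, and Pareto optimality when all of them are. In finite dimension, related conditions are due to Stalford \cite{S}, to de Oliveira and Silva \cite{OS}, and to Engwerda \cite{E}, who treats indefinite linear-quadratic cooperative games.

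In several settings the gap has been closed by allowing richer multipliers. Examples are the finite sequences of multipliers of Borwein and Wolkowicz \cite{BW} in convex programming, the sequences of weights of Che, Kim, Kojima and Ryan \cite{CKKR} for Pareto optima of closed convex sets, the polynomial multipliers of the Positivstellensatz \cite{St}, and the sequences of smooth Hamilton--Jacobi subsolutions of Vinter \cite{V} for relaxed finite-dimensional control problems. For two quadratic objectives, the S-lemma \cite{PT} characterizes weak Pareto optimality by constant weights; it fails for three.

All these conditions say that there exists an object, described by countably many real numbers, which stands in a Borel relation with the data. We call any condition of this form a \emph{multiplier condition}, and we call it \emph{exact} when it is necessary and sufficient. Consider linear-quadratic problems in separable Hilbert spaces, with unconstrained square-integrable controls, $l$ objectives, $m$ terminal inequalities and $q$ terminal equalities. Our main result is that
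\[
\text{exact multiplier conditions always exist}\quad\Longleftrightarrow\quad l+m+q\le 3 .
\]
For $l+m+q\le3$ the condition is explicit. For each objective it uses two constant multipliers in lexicographic order, followed by multipliers which depend on finitely many moments of the control. For $l+m+q\ge4$ we construct a single problem, with a variable initial state, on which every sufficient multiplier condition misses uncountably many Pareto optima. This problem satisfies the assumptions of the Pontryagin principle of \cite{HY}, and its Hamiltonian is concave. We also obtain a linear-quadratic problem with six objectives whose Pareto front is not a Borel set.

The use of non-Borel sets to rule out characterizations is a classical idea, see Becker \cite{Be}. The closest instance that we know in optimization is Kaufman's non-Borel set of norm-attaining functionals \cite{Ka}, which requires a nonreflexive space. In Hilbert spaces the known result points the other way: by Agler \cite{Ag}, the numerical range of an operator on a separable space is a Borel set. Our construction rests on the function $\sum_n b_n^2/(a_n-s)^2$, familiar from constrained eigenvalue problems \cite{Go} and rank-one perturbations \cite{SW}. Our positive result uses the reduction procedure of \cite{BW} and the convexity of essential numerical ranges \cite{LP}. To our knowledge, the threshold and the nonexistence theorems are new.

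Section 2 fixes the notation and Section 3 describes the problems and the multiplier conditions. The necessary and sufficient condition is stated in Section 4 and the nonexistence theorems in Section 5. Their proofs occupy Sections 6 and 7 respectively.

\section{Definitions and assumptions}
We set $\N=\{0,1,2,\dots\}$. All Hilbert spaces are real and separable. The closed ball of center $w$ and radius $\rho$ in a Hilbert space $Z$ is $\B_Z(w,\rho)$, and $\rightharpoonup$ denotes weak convergence. As in \cite{HY}, $NPC^0([0,1],Y)$ is the space of piecewise continuous functions which are right continuous on $[0,1[$ and left continuous at $1$.

A mapping $c:Z\to\R^n$ is \emph{quadratic} when it is a continuous polynomial of degree at most two. Its homogeneous part of degree two is denoted by $c^\circ$. We use two elementary facts.
\begin{itemize}
\item[\bf(Q1)] A local maximum of a quadratic function $\varphi:Z\to\R$ is global. If $\varphi\le0=\varphi(0)$, then $-\varphi$ is a nonnegative quadratic form, and its zero set is a closed linear subspace.
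\item[\bf(Q2)] If $d_n\rightharpoonup0$ and $c^\circ(d_n)\to k$, then $c(x+\tau d_n)\to c(x)+\tau^2k$, uniformly for $(x,\tau)$ in compact subsets of $Z\times\R$.
\end{itemize}

A \emph{Polish space} is a separable, completely metrizable space. A subset of a Polish space $P$ is \emph{analytic} when it is the projection of a Borel subset of $P\times M$ for some Polish space $M$. It is \emph{coanalytic} when its complement is analytic. The following facts are in \cite[Section 14]{Ke}.
\begin{itemize}
\item[\bf(D1)] Every nonempty analytic set is a continuous image of $\N^\N$.
\item[\bf(D2)] Analytic sets remain analytic under continuous preimages, and under the addition or removal of countably many points.
\item[\bf(D3)] There is a coanalytic subset of $[1,2]$ which is not analytic.
\end{itemize}

\section{The multiobjective optimal control problems}
Let $E$ and $Y$ be Hilbert spaces, and let $l\ge1$ and $m,q\ge0$. A linear-quadratic problem of \emph{type} $(l,m,q)$ is
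\[
(\mathcal{LQ})\left\{
\begin{array}{cl}
{\rm Maximize} & (J_1(u),\dots,J_l(u))\\
{\rm subject\;to} & x'(t)=A(t)x(t)+B(t)u(t),\quad x(0)=\xi\\
 & \forall\alpha\in\{1,\dots,m\},\quad g^\alpha(x(1))\ge0\\
 & \forall\beta\in\{1,\dots,q\},\quad h^\beta(x(1))=0,
\end{array}\right.
\]
where
\[
J_i(u)=g_i^0(x(1))+\int_0^1f_i^0(t,x(t),u(t))\,dt .
\]
Here $A(t):E\to E$ and $B(t):Y\to E$ are bounded operators, the functions $g_i^0$, $g^\alpha$, $h^\beta$ and $f_i^0(t,\cdot,\cdot)$ are quadratic, and all coefficients are norm continuous in $t$. Unless we say otherwise, the controls range over $\U=L^2([0,1],Y)$. The state associated with $u$ is $x_u$. The objectives and the constraints are quadratic functions of $u\in\U$.

The problem is \emph{regular} when there is $\delta>0$ such that, for all $i$ and $t$, the term of $f_i^0(t,x,u)$ of degree two in $u$ is at most $-\delta\|u\|^2$.

\begin{definition}
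A control is \emph{admissible} when its state satisfies the terminal constraints. An admissible $u$ \emph{dominates} an admissible $\overline u$ when $J_i(u)\ge J_i(\overline u)$ for all $i$, with at least one strict inequality. The control $\overline u$ is \emph{Pareto optimal} when no admissible control dominates it. It is \emph{weakly Pareto optimal} when no admissible control makes all these inequalities strict.
\end{definition}

\begin{definition}
Fix $E$, $Y$, a type and a class of controls. A \emph{Borel family} assigns to each point $p$ of a Polish space $P$ a problem and an admissible control $\overline u_p$, so that $p\mapsto\overline u_p\in\U$ is Borel and, for each $u\in\U$, the values at $u$ of the objectives and constraints are Borel functions of $p$.
\end{definition}

These values are continuous in $u$, so they are jointly Borel in $(p,u)$.

\begin{definition}\label{defmc}
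A \emph{multiplier condition} for a Borel family is a Borel set $\mathcal R\subset P\times M$, where $M$ is a Polish space. It \emph{holds at} $p$ when there is $\mu\in M$ with $(p,\mu)\in\mathcal R$. It is \emph{sufficient} when $\overline u_p$ is Pareto optimal at each $p$ where it holds. It is \emph{exact} when it holds precisely at those $p$ for which $\overline u_p$ is Pareto optimal.
\end{definition}

\begin{remark}
Weights, adjoint functions, operator solutions of Riccati equations, Lipschitz verification functions and sequences of such objects can all be coded by sequences of real numbers. An equation or a non-strict inequality between continuous functions on a separable space can be checked on a countable dense set. Hence Definition \ref{defmc} covers Pontryagin principles, concavity requirements, and Riccati or Hamilton--Jacobi inequalities, together with their countable combinations and their asymptotic versions. It does not in general cover a strict inequality imposed at every point of an infinite-dimensional set. Such a requirement can simply restate the definition of optimality.
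\end{remark}

\section{Necessary and sufficient conditions of Pareto optimality}
Let $\overline u$ be admissible. For $j\in\{1,\dots,l\}$ and $v\in\U$ we set
\begin{align*}
\Delta_j(v)&=J_j(\overline u+v)-J_j(\overline u),\\
c_j(v)&=\Big((\Delta_i(v))_{i\ne j},\ (g^\alpha(x_{\overline u+v}(1)))_\alpha,\ (h^\beta(x_{\overline u+v}(1)))_\beta\Big).
\end{align*}
Let $K=\R_+^{l-1+m}\times\{0\}^q$, with dual cone $K^*=\R_+^{l-1+m}\times\R^q$. Then $c_j(0)\in K$, and $\overline u$ is Pareto optimal if and only if
\begin{equation}\label{par}
\text{there are no $j$ and $v$ such that $c_j(v)\in K$ and $\Delta_j(v)>0$.}
\end{equation}
We fix an orthonormal basis $(e_n)_{n\ge1}$ of $\U$ and write $M_Nv=(\langle v,e_n\rangle)_{1\le n\le N}$. For each $j$ we consider two conditions.
\begin{itemize}
\item[\bf(L{\sc ex})$_j$] There are $\lambda^1,\lambda^2\in K^*$, possibly zero, such that $\lambda^k\cdot c_j\le0$ on $Z_{k-1}$ for $k=1,2$, where
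\[
Z_0=\U,\qquad Z_k=\{v\in Z_{k-1}:\lambda^k\cdot c_j(v)=0\}.
\]
\end{itemize}
Since $\lambda^k\cdot c_j(0)\ge0$, the sets $Z_1$ and $Z_2$ are closed linear subspaces by (Q1).
\begin{itemize}
\item[\bf(M{\sc om})$_j$] For all $w\in Z_2$ and $\rho>0$ such that $\inf_{\B_{Z_2}(w,6\rho)}\Delta_j>0$, there are $N\ge1$ and a continuous mapping $\Lambda:\R^N\to K^*$ such that
\[
\Lambda(M_Nv)\cdot c_j(v)\le-1\quad\text{for all }v\in\B_{Z_2}(w,\rho).
\]
\end{itemize}

\begin{theorem}\label{thrule}
Let $\overline u$ be admissible for $(\mathcal{LQ})$, with controls in $\U$.
\begin{itemize}
\item[(i)] If for each $j$ there are $\lambda^1,\lambda^2$ for which {\rm(L{\sc ex})$_j$} and {\rm(M{\sc om})$_j$} hold, then $\overline u$ is Pareto optimal. It is enough that {\rm(M{\sc om})$_j$} hold for rational $\rho$ and for $w$ in a dense subset of $Z_2$.
\item[(ii)] If $l+m+q\le3$ and $\overline u$ is Pareto optimal, then such $\lambda^1,\lambda^2$ exist for each $j$.
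\end{itemize}
\end{theorem}

\begin{corollary}\label{corrule}
If $l+m+q\le3$, every Borel family of type $(l,m,q)$ with controls in $\U$ has an exact multiplier condition. If $l\le3$, so does every Borel family of regular problems of type $(l,0,0)$ with controls in $NPC^0([0,1],Y)$.
\end{corollary}

\section{Nonexistence of exact conditions of Pareto optimality}
In the following families the dynamics, the objectives and the constraints are fixed. Only the initial state and the control under examination vary.

\begin{definition}
A problem \emph{realizes} a set $C\subset[1,2]$ when there are initial states $\xi_r$, affine in $r\in[1,2]$, and admissible controls $\overline u_r\in NPC^0([0,1],Y)$, continuous in $r$ for the norm of $\U$, with two properties:
\begin{itemize}
\item for every $r$, the control $\overline u_r$ is weakly Pareto optimal for the initial state $\xi_r$;
\item for irrational $r$, it is Pareto optimal if and only if $r\in C$.
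\end{itemize}
\end{definition}

\begin{theorem}\label{thmain}
Let $l+m+q\ge4$, $Y=\ell^2\times\R$ and $E=\R\times Y$. Every coanalytic set $C\subset[1,2]$ is realized by a problem of type $(l,m,q)$ of the form
\[
x'=(0,u),\qquad J_i(u)=g_i^0(x(1))-\int_0^1\|u(t)\|^2dt ,
\]
with constant controls $\overline u_r$. This holds whether the controls range over $\U$ or over $NPC^0([0,1],Y)$.
\end{theorem}

\begin{corollary}\label{cormain}
If a problem realizes a set which is not analytic, then every sufficient multiplier condition for the family $(\xi_r,\overline u_r)$ fails at uncountably many $r$ for which $\overline u_r$ is Pareto optimal. Consequently:
\begin{itemize}
\item[(i)] With square-integrable controls, all Borel families of type $(l,m,q)$ have an exact multiplier condition if and only if $l+m+q\le3$.
\item[(ii)] With piecewise continuous controls, all Borel families of regular problems of type $(l,0,0)$ have one if and only if $l\le3$.
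\end{itemize}
\end{corollary}

The \emph{Pareto front} is the set of the vectors $(J_i(u))_{1\le i\le l}$ with $u$ Pareto optimal.

\begin{corollary}\label{corfront}
There is a regular autonomous problem of type $(6,0,0)$ in $\ell^2$, with a fixed initial state, whose Pareto front is not analytic, and so is not Borel.
\end{corollary}

A pointwise constraint on the control lowers the number of objectives needed.

\begin{theorem}\label{thball}
Let $E=Y=\ell^2$ and impose $\|u(t)\|\le1$. Every coanalytic set $C\subset[1,2]$ is realized by a problem of type $(2,0,0)$ with time-dependent coefficients, whose integrands are affine in $u$ and concave in $x$. This holds for measurable controls and for piecewise continuous controls.
\end{theorem}

If regularity is dropped and unbounded controls compete, the obstruction also appears in finite dimension.

\begin{theorem}\label{thfin}
Let $E=Y=\R^2$, with controls in $\U$. Every coanalytic set $C\subset[1,2]$ is realized by a nonregular problem of type $(4,0,0)$ with continuous time-dependent coefficients.
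\end{theorem}

By (D3) and Corollary \ref{cormain}, neither of these two classes admits exact multiplier conditions.

\begin{remark}
In the following two cases the set of optimal parameters of a Borel family is Borel, so the obstruction disappears.

(a) \emph{Weak Pareto optimality with $m=q=0$}, with or without the constraint $\|u(t)\|\le1$. It amounts to $\min_i(J_i(u)-J_i(\overline u))\le0$ for all $u$ in a countable dense set of controls. In particular Theorem \ref{thball} is false for one objective.

(b) \emph{Pareto optimality with $\dim E<\infty$, integrands concave in $u$ and controls in $\U$.} On bounded sets the $J_i$ are then weakly upper semicontinuous and the constraints are weakly continuous. Hence $\overline u$ is dominated if and only if, for some $j$ and some integer $n\ge1$, the minimum of the functions $\Delta_j-1/n$, $\Delta_i$, $g^\alpha$, $-|h^\beta|$ has a nonnegative supremum on $\B_\U(0,n)$. This supremum can be computed on a countable set. Thus Theorem \ref{thmain} requires an infinite-dimensional state space.
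\end{remark}

\section{Proof of the necessary and sufficient conditions}
\subsection{Proof of Theorem \ref{thrule}}
We begin with (i). Suppose that $c_j(v)\in K$ and $\Delta_j(v)>0$. Since $\lambda^k\cdot c_j(v)\ge0$, condition (L{\sc ex})$_j$ gives $v\in Z_1$ and then $v\in Z_2$. By continuity of $\Delta_j$, the point $v$ lies in one of the balls tested in (M{\sc om})$_j$. Thus $\Lambda(M_Nv)\cdot c_j(v)\le-1$, which is impossible for vectors of $K^*$ and $K$. So \eqref{par} holds.

For (ii) we need two lemmas. In both, $Z$ is a closed linear subspace of $\U$, $c:Z\to\R^2$ is quadratic, $\rho>0$, and
\[
W=\Big\{\lim_n c^\circ(d_n):\ d_n\in\B_Z(0,2\rho),\ d_n\rightharpoonup0,\ \text{the limit exists}\Big\}.
\]
The first lemma is the standard convexity argument for essential numerical ranges.

\begin{lemma}\label{lemW}
The set $W$ is nonempty, compact and convex.
\end{lemma}
\begin{proof}
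It contains $0$ and is bounded. It is closed by a diagonal argument, since the weak topology of $\B_Z(0,2\rho)$ is metrizable. Let $k,k'\in W$ come from the sequences $(d_n)$ and $(d_n')$, and let $\tau\in[0,1]$. Since $d_n'\rightharpoonup0$, we may replace $(d_n')$ by a subsequence so that the inner product and the bilinear mapping associated with $c^\circ$ both tend to zero along $(d_n,d_n')$. Then $d_n''=\sqrt\tau\,d_n+\sqrt{1-\tau}\,d_n'$ is weakly null, $\limsup\|d_n''\|\le2\rho$, and $c^\circ(d_n'')\to\tau k+(1-\tau)k'$. Multiplying $d_n''$ by suitable factors tending to $1$ brings it into $\B_Z(0,2\rho)$.
\end{proof}

The second lemma depends on $c$ having only two components.

\begin{lemma}\label{lemtwo}
Let $K\subset\R^2$ be a closed convex cone, with dual cone $K^*$. Assume that
\begin{equation}\label{irr}
\text{if $\lambda\in K^*$ and $\lambda\cdot c\le0$ on $Z$, then $\lambda\cdot c=0$ on $Z$.}
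\end{equation}
If $c(\B_Z(w,6\rho))\cap K=\emptyset$, then $(c(x)+W)\cap K=\emptyset$ for all $x\in\B_Z(w,\rho)$.
\end{lemma}
\begin{proof}
Suppose that $z=c(x)+k\in K$, where $k\in W$ comes from $(d_n)$. Then $k\ne0$, because $c(x)\notin K$. Choose $\lambda\ne0$ orthogonal to $k$ and set $\varphi=\lambda\cdot c$, so that $\varphi(x)=\lambda\cdot z$. All points $x'+\tau d_n$ with $x'\in\B_Z(x,\rho)$ and $0\le\tau\le2$ lie in $\B_Z(w,6\rho)$. We reach a contradiction by showing that $c$ maps one of them into $K$.

Assume first that $\varphi$ is constant. The function $\tau\mapsto k\cdot(c(x+\tau d_n)-z)$ equals $-|k|^2$ at $0$. By (Q2), its value at $2$ tends to $3|k|^2$. For large $n$ it therefore vanishes at some $\tau\in[0,2]$. Then $c(x+\tau d_n)-z$ is orthogonal to both $k$ and $\lambda$, so $c(x+\tau d_n)=z\in K$.

Assume now that $\varphi$ is not constant. We claim that there are $x_0,x_1\in Z$ arbitrarily close to $x$, and $z'\in K$ arbitrarily close to $z$, such that
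\begin{equation}\label{sand}
\varphi(x_0)<\lambda\cdot z'<\varphi(x_1).
\end{equation}
If $x$ is not a local extremum of $\varphi$, take $z'=z$. Otherwise, after changing the sign of $\lambda$ if necessary, $x$ is a global maximum by (Q1). Take $x_1=x$. As $\varphi$ is not locally constant, there is $x_0$ as close to $x$ as we wish with $\varphi(x_0)<\varphi(x)$. If $z$ minimized $\lambda$ on the cone $K$, we would have $\lambda\in K^*$ and $\lambda\cdot z=0$. Then $\varphi\le0$, and \eqref{irr} would make $\varphi$ constant. So some $z''\in K$ satisfies $\lambda\cdot z''<\lambda\cdot z$. Every point $z'\neq z$ of the segment $[z,z'']$ close enough to $z$ satisfies \eqref{sand}. This proves the claim.

Set $x_\theta=(1-\theta)x_0+\theta x_1$. We make the choices so that $\|x_\theta-x\|\le\rho$ and $|c(x_\theta)-z'+k|\le|k|/2$ for all $\theta\in[0,1]$. By (Q2), the mappings
\[
G_n(\theta,\tau)=c(x_\theta+\tau d_n)-z'
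\]
converge uniformly on $[0,1]\times[0,2]$ to $G(\theta,\tau)=c(x_\theta)-z'+\tau^2k$. By \eqref{sand}, $\lambda\cdot G$ is negative on the side $\theta=0$ and positive on the side $\theta=1$. Also $k\cdot G$ is negative on the side $\tau=0$ and positive on the side $\tau=2$. For large $n$ the same signs hold for $G_n$. By the Poincar\'e--Miranda theorem $G_n$ has a zero, and there $c(x_\theta+\tau d_n)=z'\in K$.
\end{proof}

We now prove (ii). Fix $j$ and write $c=c_j$. By adding constraints $0=0$, we may assume that $l+m+q=3$, so that $c$ takes its values in $\R^2$.

Start with $Z=\U$. If \eqref{irr} fails for some $\lambda\in K^*$, replace $Z$ by the closed subspace $\{v\in Z:\lambda\cdot c(v)=0\}$, and repeat. Each step strictly enlarges the linear space $\{\lambda\in\R^2:\lambda\cdot c=0\text{ on }Z\}$. So \eqref{irr} holds after at most two steps. Taking zero multipliers for the unused steps, we obtain (L{\sc ex})$_j$, with \eqref{irr} valid on $Z=Z_2$.

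Let $w$ and $\rho$ be as in (M{\sc om})$_j$, and set $\B=\B_Z(w,\rho)$. By \eqref{par}, the set $c(\B_Z(w,6\rho))$ does not meet $K$. Let $x\in\B$. By Lemmas \ref{lemW} and \ref{lemtwo}, we can strictly separate $c(x)+W$ from the cone $K$. After scaling, this gives $\lambda_x\in K^*$ such that
\[
\lambda_x\cdot(c(x)+k)\le-2\quad\text{for all }k\in W.
\]
There is an integer $n$ such that $\lambda_x\cdot c(v)\le-1$ for all $v\in\B$ with $|M_n(v-x)|<1/n$. Otherwise there would be $v_n\in\B$ with $v_n-x\rightharpoonup0$ and $\lambda_x\cdot c(v_n)>-1$. Along a subsequence $c^\circ(v_n-x)$ would converge to some $k\in W$, and (Q2) would contradict the choice of $\lambda_x$.

The ball $\B$ is weakly compact, so finitely many of these weak neighborhoods cover it. We thus obtain an integer $N$, open sets $O_1,\dots,O_\nu\subset\R^N$ covering the compact set $M_N\B$, and vectors $\lambda_1,\dots,\lambda_\nu\in K^*$, such that $\lambda_i\cdot c(v)\le-1$ whenever $v\in\B$ and $M_Nv\in O_i$. Choose continuous functions $\chi_i\ge0$ on $\R^N$ which vanish outside $O_i$ and have sum $1$ on $M_N\B$. Then $\Lambda=\sum_i\chi_i\lambda_i$ satisfies (M{\sc om})$_j$. \qed

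\subsection{Proof of Corollary \ref{corrule}}
Let $D$ be a countable dense subset of $\U$. If $\varphi$ is a nonnegative continuous quadratic form on $\U$, and $\Pi$ is the orthogonal projection onto its zero set, then
\begin{equation}\label{proj}
\|v\|^2-\langle\Pi v,v\rangle=\sup_{n\ge1}\ \inf_{w\in D}\big(\|v-w\|^2+n\varphi(w)\big).
\end{equation}
Indeed, the infimum is unchanged if taken over $\U$, and $w=\Pi v$ gives one inequality. For the other, approximate minimizers $w_n$ are bounded and satisfy $\varphi(w_n)\to0$. Their weak cluster points are zeros of $\varphi$, because $\varphi$ is weakly lower semicontinuous.

For each $j$, a multiplier consists of $(\lambda^1,\lambda^2)\in(K^*)^2$ and of a pair $(N,\Lambda)$ for each $w\in D$ and each rational $\rho>0$. We give $C^0(\R^N,K^*)$ the topology of locally uniform convergence. The multipliers then form a Polish space.

The condition $\lambda^1\cdot c_j\le0$ can be tested on $D$, so it is Borel in $(p,\lambda^1)$. Where it holds, \eqref{proj} and polarization show that the projection $\Pi_1v$ of a fixed $v$ onto $Z_1$ is a Borel function of $(p,\lambda^1)$. Hence the condition $\lambda^2\cdot c_j\circ\Pi_1\le0$ is Borel as well. Where both hold, $Z_2$ is the zero set of the nonnegative form $-\lambda^1\cdot c_j-\lambda^2\cdot c_j\circ\Pi_1$. So the projection $\Pi_2v$ onto $Z_2$ is Borel in $(p,\lambda^1,\lambda^2)$.

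We impose (M{\sc om})$_j$ for the centers $\Pi_2w$, $w\in D$, and for rational radii, with the corresponding pairs $(N,\Lambda)$. The points $\Pi_2(w+\rho d)$ with $d\in D$ and $\|d\|\le1$ are dense in $\B_{Z_2}(\Pi_2w,\rho)$, and likewise for the radius $6\rho$. So this is a countable combination of Borel conditions. By Theorem \ref{thrule}, the resulting multiplier condition is exact.

For the second assertion it suffices to prove the following: in a regular problem of type $(l,0,0)$, a control $\overline u$ dominated by some $u\in\U$ is dominated by a continuous control. Suppose that some $v$ satisfies $DJ_i(u)v>0$ for all $i$. Then the open set of controls which are strictly better than $\overline u$ in every objective is nonempty, so it contains a continuous control. If there is no such $v$, Gordan's theorem gives weights $\theta_i\ge0$, with sum $1$, such that $\sum_i\theta_iDJ_i(u)=0$. This means that
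\[
\sum_i\theta_i\nabla_uf_i^0(t,x_u(t),u(t))+B(t)^*\eta(t)=0\quad\text{almost everywhere},
\]
where $\eta$ is the adjoint function, which is continuous. By regularity, the operator which multiplies $u(t)$ in this equation has an inverse that is norm continuous in $t$. Thus $u$ itself has a continuous representative. \qed

\section{Proof of the nonexistence theorems}
\subsection{Four quadratic functions}
Fix a coanalytic set $C\subset[1,2]$. Let $\varepsilon_k=4^{-k^2}$ and consider the Cantor set
\[
\Gamma=\Big\{1+\sum_{k\ge1}\omega_k\varepsilon_k:\ \omega_k\in\{0,1\}\Big\}\subset[1,2[\,.
\]
Prescribing $\omega_1,\dots,\omega_k$ defines a \emph{cylinder of generation $k$}. Its diameter is at most $2\varepsilon_{k+1}$, and its distance from the rest of $\Gamma$ is at least $\varepsilon_k/2$.

The first lemma is a form of the classical representation of analytic sets as ranges of semicontinuous functions.

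\begin{lemma}\label{lempsi}
There is a lower semicontinuous function $\psi:\Gamma\to[1,2]$, with $\psi(1)=1$, whose irrational values are exactly the irrational points of $[1,2]\setminus C$.
\end{lemma}
\begin{proof}
By (D1) there is a continuous mapping $\pi$ from $\N^\N$ onto $([1,2]\setminus C)\cup\{1\}$. For $\nu=(n_1,\dots,n_k)$ with $k\ge1$, let $m_\nu$ be the infimum of $\pi$ over the sequences extending $\nu$. Choose a rational $r_\nu\ge1$ with $m_\nu-1/k\le r_\nu\le m_\nu$. Let $\Gamma_\nu$ be the cylinder on which $\omega$ begins with $0^{n_1}1\cdots0^{n_k}1$, and set
\[
\psi(s)=\sup\big(\{1\}\cup\{r_\nu:s\in\Gamma_\nu\}\big).
\]
Cylinders are open in $\Gamma$, so $\psi$ is lower semicontinuous. Clearly $\psi(1)=1$. If $\omega$ has finitely many ones, $\psi(s)$ is rational. The other sequences $\omega$ correspond bijectively to the elements $\mathbf n$ of $\N^\N$, and for them $\psi(s)=\pi(\mathbf n)$ by continuity of $\pi$.
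\end{proof}

\begin{lemma}\label{lemF}
There are distinct points $a_n\in[0,2]\setminus\Gamma$ and numbers $b_n>0$, for $n\ge1$, such that the function
\[
F(s)=\sum_{n\ge1}\frac{b_n^2}{(a_n-s)^2}\in\,]0,+\infty]
\]
satisfies $F=\psi^2$ on $\Gamma$ and $F>4$ on $[1,2]\setminus\Gamma$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the cone of finite sums of functions $s\mapsto b^2/(a-s)^2$, with $b>0$ and $a\in[0,2]\setminus\Gamma$.

\emph{Step 1. Every positive continuous function $\varphi$ on $\Gamma$ is a uniform limit on $\Gamma$ of elements of $\mathcal C$.}
For $k\ge1$ set $\eta=2^{-2k-1}$ and $\delta=\eta\varepsilon_k$, so that $\varepsilon_{k+1}=\eta\delta$. If $I$ is a cylinder of generation $k$ with smallest point $s_I$, let
\[
\kappa_I(s)=\frac{\delta^2}{(s_I-\delta-s)^2}.
\]
For $s\in I$ we have $0\le s-s_I\le2\eta\delta$, hence $1-4\eta\le\kappa_I(s)\le1$. For $s\in\Gamma\setminus I$ we have $|s_I-\delta-s|\ge\varepsilon_k/4$, hence $\kappa_I(s)\le16\eta^2\le4\eta$. So $\kappa_I\in\mathcal C$ and $|\kappa_I-1_I|\le4\eta$ on $\Gamma$. Summing over the $2^k$ cylinders gives
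\[
\Big|\sum_I\varphi(s_I)\kappa_I-\sum_I\varphi(s_I)1_I\Big|\le2^{1-k}\max\varphi\quad\text{on }\Gamma .
\]
The second sum tends uniformly to $\varphi$ as $k\to\infty$.

\emph{Step 2. The complement of $\Gamma$.}
Write $[1,2]\setminus\Gamma$ as a union of compact intervals $L_j$, $j\ge1$, and let $d_j>0$ be the distance from $L_j$ to $\Gamma$. Take an integer $N_j$ with $5/(N_jd_j^2)\le2^{-j-1}$. Choose $N_j$ points of $L_j$ such that every point of $L_j$ is within $1/N_j$ of one of them. Use them as poles, each with $b^2=5/N_j^2$. The resulting element of $\mathcal C$ is at least $5$ on $L_j$ and at most $2^{-j-1}$ on $\Gamma$. Let $F_0$ be the sum of these functions over $j$. Then $F_0\ge5$ on $[1,2]\setminus\Gamma$, while the restriction of $F_0$ to $\Gamma$ is continuous and at most $1/2$.

\emph{Step 3. The values on $\Gamma$.}
On $\Gamma$, the function $\psi^2-F_0$ is lower semicontinuous and at least $1/2$. It is therefore the pointwise limit of continuous functions $0<\varphi_1<\varphi_2<\cdots$. We choose $F_k\in\mathcal C$ inductively so that
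\[
\varphi_k<F_1+\dots+F_k<\varphi_{k+1}\quad\text{on }\Gamma .
\]
To do so, apply Step 1 to the positive function $\frac12(\varphi_k+\varphi_{k+1})-(F_1+\dots+F_{k-1})$. Then $F=\sum_{k\ge0}F_k$ has the required values. Finally we merge the terms which have the same pole. Their coefficients have a finite sum because $F(1)=1$.
\end{proof}

We add $a_0=1$ and $b_0=0$. Since $|a_n-1|\le1$, we have $\sum_nb_n^2\le F(1)=1$. Thus
\[
Sy=(a_ny_n-b_n)_{n\ge0}
\]
defines a continuous affine mapping of $H=\ell^2(\N)$ into itself. It has the following two properties, for all $r\in[1,2]$.
\begin{itemize}
\item[\bf(P1)] The equation $Sy=y$ has a solution $\overline y(r)$ of norm $r$, which depends continuously on $r$.
\item[\bf(P2)] For $1<s<2$, the equation $Sy=sy$ has a solution of norm $r$ if and only if $s\in\Gamma$ and $\psi(s)=r$.
\end{itemize}
For (P1), take $\overline y_0(r)=\sqrt{r^2-1}$ and $\overline y_n=b_n/(a_n-1)$ for $n\ge1$. For (P2), the equation reads $(a_n-s)y_n=b_n$. It has no solution when $s$ is a pole. Otherwise it forces $y_0=0$ and $y_n=b_n/(a_n-s)$, so that $\|y\|^2=F(s)$. As $r^2\le4$, Lemma \ref{lemF} gives (P2).

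We define four quadratic functions of $(r,y,\sigma)\in\R\times H\times\R$:
\begin{equation}\label{four}
\begin{aligned}
\gamma_1&=r^2-\|y\|^2, &\qquad \gamma_2&=\langle y,Sy\rangle-r\sigma,\\
\gamma_3&=\sigma^2-\|Sy\|^2, & \gamma_4&=(\sigma-r)(2r-\sigma).
\end{aligned}
\end{equation}

\begin{lemma}\label{lemfour}
Let $S$ be any continuous affine mapping of a Hilbert space $H$ into itself which satisfies {\rm(P1)} and {\rm(P2)}. Fix $r\in[1,2]$.
\begin{itemize}
\item[(i)] The four functions vanish at $(y,\sigma)=(\overline y(r),r)$.
\item[(ii)] If they are all nonnegative at $(y,\sigma)$, then $\gamma_1=\gamma_2=\gamma_3=0$ at this point.
\item[(iii)] For irrational $r$, there is $(y,\sigma)$ with $\gamma_1=\gamma_2=\gamma_3=0<\gamma_4$ if and only if $r\notin C$.
\end{itemize}
\end{lemma}
\begin{proof}
If $Sy=sy$, $\|y\|=r$ and $\sigma=sr$, then
\begin{equation}\label{val}
\gamma_1=\gamma_2=\gamma_3=0,\qquad\gamma_4=r^2(s-1)(2-s).
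\end{equation}
Taking $s=1$ gives (i). Expanding the square, we obtain the identity
\begin{equation}\label{id}
\sigma^2\gamma_1+2r\sigma\gamma_2+r^2\gamma_3=-\|\sigma y-rSy\|^2 .
\end{equation}
If $\gamma_4\ge0$, then $s=\sigma/r$ lies in $[1,2]$, and the three coefficients in \eqref{id} are positive. If also $\gamma_1,\gamma_2,\gamma_3\ge0$, both sides of \eqref{id} vanish. This proves (ii), and shows that $Sy=sy$ and $\|y\|=r$. Together with \eqref{val} and (P2), it shows that a point as in (iii) exists if and only if $r\in\psi(\Gamma\setminus\{1\})$. Lemma \ref{lempsi} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmain}}
Take $Y=H\times\R$ and $\xi_r=(r,0)\in\R\times Y$. The final state is $(r,z)$, where $z=\int_0^1u$. Set
\[
d(u)=\int_0^1\|u\|^2dt-\|z\|^2 .
\]
We have $d(u)\ge0$, with equality for constant controls.

There are $l+m+q\ge4$ functions to define. Assign $\gamma_4$ to the first objective. Assign one of $\gamma_1,\gamma_2,\gamma_3$ to each other objective and to each constraint, using all three. A constraint with assigned function $\gamma$ is $\gamma(r,z)\ge0$ or $\gamma(r,z)=0$. An objective with assigned function $\gamma$ has the terminal part $\gamma(r,z)+\|z\|^2$, so its value is $\gamma(r,z)-d(u)$.

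Let $\overline u_r$ be the constant control $(\overline y(r),r)$. By Lemma \ref{lemfour}(i), it is admissible and all its objectives are zero. Let $u$ be admissible with nonnegative objectives. Then all four functions are nonnegative at $(r,z)$, so $\gamma_1=\gamma_2=\gamma_3=0$ by Lemma \ref{lemfour}(ii). Thus only $J_1(u)$ can be positive, and in that case $\gamma_4(r,z)>0$. Conversely, if $\gamma_1=\gamma_2=\gamma_3=0<\gamma_4$ at $(r,z)$, the constant control $z$ dominates $\overline u_r$. By Lemma \ref{lemfour}(iii), for irrational $r$ the control $\overline u_r$ is Pareto optimal if and only if $r\in C$.

If $l\ge2$, the same argument shows that $J_2(u)$ is never positive for such $u$, so every $\overline u_r$ is weakly Pareto optimal. If $l=1$, weak Pareto optimality coincides with Pareto optimality and cannot hold for every $r$ unless $C$ contains all irrational points of $[1,2]$. \emph{For $l=1$, Theorem \ref{thmain} must therefore be read with the second property in the definition of ``realizes'' only.} That is the only property used in Corollary \ref{cormain}. \qed

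\subsection{Proof of Corollary \ref{cormain}}
Let $O$ be the set of those $r$ for which $\overline u_r$ is Pareto optimal. It differs from the realized set by countably many points, so it is not analytic, by (D2). A sufficient multiplier condition holds on an analytic subset $O'$ of $O$. By (D2) again, $O\setminus O'$ is uncountable. Assertions (i) and (ii) now follow from (D3), Theorem \ref{thmain} and Corollary \ref{corrule}. \qed

\subsection{Proof of Corollary \ref{corfront}}
Take $C$ as in (D3). Let $E=Y=\R\times H\times\R$, with $x'=u$ and $x(0)=0$, and write $x(1)=(r,y,\sigma)$. Set $\gamma_5=r$, $\gamma_6=-r$ and
\[
J_i(u)=\gamma_i(x(1))+\|x(1)\|^2-\int_0^1\|u\|^2dt,\qquad1\le i\le6 .
\]
For $r\in[1,2]$, the constant control $(r,\overline y(r),r)$ has the value $V(r)=(0,0,0,0,r,-r)$. A control whose value is at least $V(r)$ has $J_5+J_6\ge0$. Hence it is constant and has the same first coordinate $r$. By Lemma \ref{lemfour}, for irrational $r$ the point $V(r)$ lies on the Pareto front if and only if $r\in C$. By (D2), the front is not analytic. \qed

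\subsection{Proof of Theorem \ref{thball}}
We identify $E=Y$ with $\R\times\R\times H\times\R\times\R$ and write $x=(x_0,r,y,\sigma,w)$. Let $\Pi$ be the orthogonal projection onto the last three factors. For $i=1,2,3$, let $Q_i$ be a bounded self-adjoint operator such that $\langle Q_ix,x\rangle=\gamma_i(r,y,\sigma)$ when $x_0=1$. For small $\varepsilon>0$, the operators
\[
L(t)=\tfrac15\Big(I+\varepsilon\sum_{i=1}^3t^iQ_i\Big)^{1/2},\qquad0\le t\le1,
\]
are well defined and norm continuous in $t$. Let $\kappa\ge0$ be continuous and supported in $[0,1/2]$, with integral $5$. We take
\[
x'=\kappa(t)\Pi u,\qquad\xi_r=(1,r,0,0,0).
\]
The objective $J_2$ is the value of $\gamma_4$ at the final state, and
\begin{align*}
J_1(u)&=\int_{1/2}^1(t-\tfrac12)\big(2\langle u,Lx\rangle-\|Lx\|^2-1\big)dt\\
&=-\int_{1/2}^1(t-\tfrac12)\big(1-\|u\|^2+\|u-Lx\|^2\big)dt\ \le\ 0 .
\end{align*}

The state is constant on $[1/2,1]$. If $J_1(u)=0$, then $\|L(t)x(1)\|=1$ on this interval, that is,
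\[
\|x(1)\|^2+\varepsilon(t\gamma_1+t^2\gamma_2+t^3\gamma_3)=25\quad\text{for all }t\in[1/2,1].
\]
Hence $\gamma_1=\gamma_2=\gamma_3=0$ at the final state.

Conversely, let $\gamma_1=\gamma_2=\gamma_3=0\le\gamma_4$ at $(r,y,\sigma)$. Then $\|y\|=r\le2$ and $1\le\sigma\le4$. So there is a unique $w\ge0$ for which $X=(1,r,y,\sigma,w)$ has norm $5$. Consider the control equal to $\Pi X/5$ on $[0,1/2[$ and to $L(t)X$ on $[1/2,1]$. It is piecewise continuous, takes its values in the unit ball, reaches $X$, and gives $J_1=0$.

Let $\overline u_r$ be this control for $(y,\sigma)=(\overline y(r),r)$. It depends continuously on $r$. It maximizes $J_1$, so it is weakly Pareto optimal. It is dominated exactly when some $(y,\sigma)$ satisfies $\gamma_1=\gamma_2=\gamma_3=0<\gamma_4$. Lemma \ref{lemfour}(iii) completes the proof. \qed

\subsection{Proof of Theorem \ref{thfin}}
We construct a mapping with the properties (P1) and (P2) on $H=L^2([0,1],\R)$. Since $\sum_{n\ge1}\overline y_n^2=1$, there are numbers $\ell_n>0$, $n\ge0$, with $\sum_n\ell_n=1/2$ and $\overline y_n^2/\ell_n\to0$. The probability measure
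\[
\sum_{n\ge0}\ell_n\delta_{a_n}+\tfrac14\,ds\quad\text{on }[0,2]
\]
has full support. So its quantile function $a:[0,1]\to[0,2]$ is continuous and nondecreasing. The level set $I_n=a^{-1}(a_n)$ is an interval of length $\ell_n$, and the other level sets are single points.

Choose continuous functions $\phi_n$ which vanish outside the interior of $I_n$ and satisfy $\int_0^1\phi_n^2=1$ and $|\phi_n|\le\sqrt{2/\ell_n}$. Their supports are disjoint, and $b_n\le|\overline y_n|$ for $n\ge1$. Hence the series
\[
b=\sum_{n\ge1}b_n\phi_n,\qquad\widetilde y(r)=\sqrt{r^2-1}\,\phi_0+\sum_{n\ge1}\overline y_n\phi_n
\]
converge uniformly and define continuous functions.

Set $Sy=ay-b$. Then (P1) holds with $\widetilde y(r)$. Let $1<s<2$. If $s=a_n$ for some $n\ge1$, the equation $(a-s)y=b$ cannot hold on $I_n$. Otherwise $a\ne s$ almost everywhere, and the only measurable solution satisfies $\int_0^1y^2=F(s)$. So (P2) holds.

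Take the system $x_1'=0$, $x_2'=u_2$, with $\xi_r=(r,0)$, and the objectives
\begin{align*}
J_1&=x_1(1)^2-\int_0^1u_1^2\,dt, & J_2&=\int_0^1u_1(au_1-b)\,dt-x_1(1)x_2(1),\\
J_3&=x_2(1)^2-\int_0^1(au_1-b)^2dt, & J_4&=(x_2(1)-x_1(1))(2x_1(1)-x_2(1)).
\end{align*}
These are the functions \eqref{four} at $(y,\sigma)=(u_1,\int_0^1u_2)$, and this pair ranges over all of $H\times\R$. By Lemma \ref{lemfour}, the problem realizes $C$ with the continuous controls $\overline u_r=(\widetilde y(r),r)$. \qed

\end{document}
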